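# Elliptic stability of barycentric rational collocation for every blending degree $d\ge2$ on intervals and nonresonant rectangular grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Floater–Hormann collocation on uniform grids with an arbitrary fixed blending degree $d\ge2$. For uniquely solvable second-order two-point Dirichlet problems with smooth coefficients, we prove discrete $H^2$ stability on all sufficiently fine grids. For the corresponding elliptic problems on a rectangle, without a mixed derivative, this stability holds if and only if the limiting mesh ratio avoids a finite, possibly empty, set of corner resonances. As a consequence, the Bernoulli-barycentric rational matrix collocation method of Luo, Gu, Carpentieri and Guo converges with nodal error $O((2\pi)^{-N}+h_x^{d_x-1/2}+h_y^{d_y-1/2})$. Here $N$ is even, the solution is smooth with time derivatives bounded independently of their order, and corner and temporal resonances are excluded. In contrast, the method of lines for the heat and wave equations is exponentially unstable for every sufficiently large $d$.

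**Key words.** barycentric rational interpolation; collocation method; stability; Wiener–Hopf factorization; Bernoulli polynomials.

**MSC codes.** 65N12, 65N35, 65M70, 47B35

## 1. Introduction

This paper concerns collocation methods for the equation
$$\beta_1u_{tt}+\beta_2u_t+\mathcal Lu=f\quad\text{in }(0,1]\times\Omega,\qquad \mathcal Lu=a_1u_{xx}+a_3u_{yy}+a_4u_x+a_5u_y+a_6u,\tag{1.1}$$
with initial and Dirichlet data, and for the stationary problem $\mathcal Lu=f$. Throughout, $\Omega$ is a rectangle, the coefficients are smooth on $\overline\Omega$, and $a_1,a_3$ are real with $a_1a_3>0$ on $\overline\Omega$. Either $\beta_1\ne0$ or $(\beta_1,\beta_2)=(0,1)$. The notation is that of Luo, Gu, Carpentieri and Guo [15]. Their mixed coefficient $a_2$ vanishes here, as it does in their heat, advection-diffusion, wave and telegraph examples.

The barycentric rational interpolants (BRIs) of Floater and Hormann [6] blend local polynomials of degree $d$ and reach any prescribed order on equispaced nodes; see [3] for a survey. The accuracy of their derivatives is known [2, 12]. Collocation with BRIs has been applied to many equations, with rates based on the interpolation error; see, e.g., [13, 14]. The Bernoulli-barycentric rational matrix collocation (*B-brm-c*) method of [15] combines BRIs in space with Bernoulli polynomials of degree at most $N$ in time. Its truncation error is shown there to be $O((2\pi)^{-N}+h_x^{d_x-1}+h_y^{d_y-1})$, while solvability of the discrete system for finite $N$ is only observed numerically.

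To pass from truncation error to convergence, one needs a uniform bound for the inverse of the collocation matrix. We know of no such bound for arbitrary $d$. For polynomial collocation at Chebyshev points the spectrum of the second derivative is real and negative [7]. For BRI formulas used as time-stepping schemes, stability has been checked for individual parameter pairs [10]. The difficulty for general $d$ is that the matrices are dense and nonsymmetric, with boundary rows whose entries grow exponentially in $d$.

We prove the following results for fixed blending degrees at least $2$ and sufficiently fine uniform grids.

- **(a1)** For uniquely solvable stationary problems, collocation is $H^2$ stable on an interval. On a rectangle it is $H^2$ stable exactly when the mesh ratio avoids a finite set of corner resonances (Theorem 4.3).
- **(a2)** Away from corner and temporal resonances, the *B-brm-c* system is nonsingular for large even $N$. For smooth solutions with uniformly bounded time derivatives, it converges half an order faster in space than the truncation bound of [15] (Theorem 4.5).
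- **(a3)** For all sufficiently large degrees, the same spatial matrices give exponentially unstable semidiscrete heat and wave equations (Theorem 5.1).

As in normal mode analysis [8], we reduce stability to the absence of boundary modes on a half-line. By (a3), no dissipative energy estimate can exclude such modes for all $d$. We exclude only the modes with real nonnegative eigenvalues, which are the ones that matter along an edge in two dimensions. The tool is a contraction estimate for differences of order $d+1$, with constants independent of $d$.

Section 2 collects preliminaries. Section 3 treats the half-line. Section 4 proves (a1) and (a2), Section 5 proves (a3), and Section 6 concludes.

## 2. Preliminaries

Let $W(a)$ be the Toeplitz operator with symbol $a$ on $\ell^2(\{1,2,\dots\})$. Let $W_n(a)$ be its section of order $n-1$, and let $J_n$ be the reversal matrix. We say that matrices $A_n$ have the *boundary operator* $W(a)+K$ if $a$ is even and continuous and
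$$A_n=W_n(a)+K_n+J_nK_nJ_n,\qquad \|K_n-K\|\to0 .$$
Here $K_n$ is padded with zeros, so $K$ is compact. We use four known results.

**Proposition 2.1** (Silbermann; see [4, Chapter 2]). *If the boundary operator is invertible, then $A_n$ is invertible for large $n$ and $\|A_n^{-1}\|$ is bounded.*

**Proposition 2.2** ([11]). *A log-concave probability density on $[0,\infty)$ satisfies $\mathbb Et^2\le2(\mathbb Et)^2$.*

**Proposition 2.3** ([5, Chapter II]). *Let $F$ be analytic on $\mathbb C\setminus(-\infty,-1]$, be real on $(-1,\infty)$, and map the upper half-plane into itself. Then $F(z)=F(0)+\int_{[0,1]}\frac{z}{1+\rho z}\,d\sigma(\rho)$ for a finite measure $\sigma\ge0$.*

**Proposition 2.4** (Ramanujan; see [9, Lecture XI]). *For $z>0$, Volterra's function satisfies*
$$\nu(z):=\int_0^\infty\frac{z^y\,dy}{\Gamma(y+1)}=e^z-\int_0^\infty\frac{e^{-zt}\,dt}{t(\pi^2+\log^2t)} .$$

We next write the BRI as a quotient of cardinal series, a connection that goes back to Berrut [1]. Put
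$$\mathcal Cv(x)=\lim_{\rho\uparrow1}\sum_{j\in\mathbb Z}\rho^{|j|}v_j\operatorname{sinc}(x-j),\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x}.$$
We apply $\mathcal C$ to sequences that, up to a summable sequence, are polynomial on each of $j<0$ and $j\ge0$. The limit is then locally uniform in $x\in\mathbb C$ and commutes with shifts.

Fix $d\ge2$ and scale the nodes to $0,\dots,n$, with $n\ge2d$. Set $q(j)=2^{-d}\sum_{0\le k\le j}\binom dk$, extend $q$ by $\mathcal C$, and put
$$\varepsilon=1-q,\qquad q_n(x)=q(x)+q(n-x)-1 .$$
The Floater–Hormann weights are proportional to $(-1)^jq_n(j)$. Hence the BRI and its half-line analogue are
$$r_n[v]=\mathcal C[q_nv]/q_n,\qquad r[v]=\mathcal C[qv]/q .$$
For data with $v_0=v_n=0$, let $D_n$ and $T_n$ give $r_n[v]'$ and $r_n[v]''$ at the interior nodes. Let $\mathcal D_1=W_n(\mathrm i\theta)$ and $\mathcal D_2=W_n(-\theta^2)$ denote the sinc differentiation matrices, and let $\alpha_n=q_n'/q_n$. Reading functions as diagonal matrices, we have
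$$D_n=q_n^{-1}(\mathcal D_1-\alpha_n)q_n,\qquad T_n=q_n^{-1}(\mathcal D_2-2\alpha_n\mathcal D_1+\alpha_n^2-\alpha_n')q_n.\tag{2.1}$$
Let $L_n=\operatorname{tridiag}(1,-2,1)$. The half-line versions are written $\alpha$, $T$ and $L$. Finally, put
$$\omega=\mathcal C\Big[\binom jd\mathbf 1_{j\ge0}\Big],\qquad \Psi(x)=\int_0^1\frac{\rho^x\,d\rho}{(1+\rho)^{d+1}}\quad(x>-1).$$

**Lemma 2.5.** *The operators $r$ and $r_n$ reproduce polynomials of degree at most $d$, and*
$$\omega(x)=\binom xdq(x)=(-1)^{d+1}\frac{\sin\pi x}{\pi}\Psi(d-1-x),\qquad \binom xd\varepsilon(x)=(-1)^{d+1}\frac{\sin\pi x}{\pi}\Psi(x).\tag{2.2}$$
*The expressions involving $\Psi$ hold for $x<d$ and $x>-1$, respectively.*

*Proof.* For a polynomial $p$ with divided difference $p[j,x]$,
$$(p(x)-p(j))\operatorname{sinc}(x-j)=\frac{\sin\pi x}{\pi}(-1)^jp[j,x].$$
The Abel sums $\sum_{\mathbb Z}(-1)^jj^k$ vanish. So do $\sum(-1)^jj^kq(j)$ for $k<d$, because $\sum q(j)z^j=2^{-d}(1+z)^d/(1-z)$. Thus $\mathcal Cp=p$ and $\mathcal C[pq]=pq$ when $\deg p\le d$. This gives the reproduction property and $\omega=\binom xdq$.

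The two remaining identities evaluate the cardinal series of $\binom jd$ over $j\ge d$ and over $j<0$. Insert $|x-j|^{-1}=\int_0^1\rho^{|x-j|-1}d\rho$ and sum the binomial series. ∎

By (2.2), $\varepsilon$ and its derivatives are $O(x^{-d-1})$ as $x\to+\infty$. Therefore
$$|\alpha_n(j)|+|\alpha_n'(j)|\le C\min(j,n-j)^{-d-1}.\tag{2.3}$$
By (2.1), the matrices $T_n$ then have the boundary operator $T$, a compact perturbation of $W(-\theta^2)$. Outside $[-\pi^2,0]$, the spectrum of $T$ consists of isolated eigenvalues.

**Lemma 2.6.** *Let $m(\theta)=\theta^2/(4\sin^2\frac\theta2)$. The matrices $M_n=T_nL_n^{-1}$ have a boundary operator $M=W(m)+K$ with $T=ML$. Moreover, $K_n$ and $K$ are uniformly bounded from $\ell^2$ to $\ell^1$.*

*Proof.* Linear functions are reproduced, so column $l$ of $M_n$ is $r_n[(j-l)_+]''$. Define $M$ in the same way with $r$. Then $T=ML$.

Let $R=\mathcal C[j_+]$. Then $R(x)-R(-x)=x$, and the numbers $R''(k)$ are the Fourier coefficients of $m$. By (2.2), which also holds for $d=1$, the function $R$ and its derivatives are $O(1/|x|)$ as $x\to-\infty$. Using $q_n(x)=1-\varepsilon(x)-\varepsilon(n-x)$ and Lemma 2.5, we find
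$$r_n[(j-l)_+](x)=R(x-l)+\frac{k_l(x)+k_{n-l}(n-x)}{q_n(x)},$$
where
$$k_l(x)=\varepsilon(x)R(x-l)-\sum_{l<i<d}\varepsilon(i)(i-l)\operatorname{sinc}(x-i).$$
Take $K_n(j,l)=(k_l/q_n)''(j)$. The first term of $k_l$ contributes $O(j^{-d-1}j^{3/2})$ to the $\ell^2$ norm of row $j$. The second occurs only for $l<d$ and contributes $O(j^{-2}+j^{-1}|\alpha_n(j)|)$. So row $j$ has norm at most $C(j^{-3/2}+n^{-1}(n-j)^{-3})$. Each fixed row converges in $\ell^2$, and both assertions follow. ∎

## 3. The collocation operator on a half-line

This section shows that $T$ has no positive eigenvalue and that $M$ is invertible. We compare the BRI with the cardinal series of the polynomially extrapolated data.

### 3.1. A boundary estimate independent of $d$

For $l\ge1$, let $\eta_l(x)=\omega(x-l)/\omega(x)$, which is analytic near every integer. The data $\omega(j-l)$ vanish wherever $q(j)\ne1$, so their BRI is $\omega(x-l)/q(x)$. By (2.2), this differs from $\omega(x-l)$ by $(-1)^{d+1}\pi^{-1}\sin(\pi x)\Psi(x)\eta_l(x)$. Hence, at integers $j\ge1$,
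$$r[\omega(\cdot-l)]''(j)-\omega''(j-l)=2(-1)^{d+1+j}\Psi'(j)\vartheta_l(j),\qquad \vartheta_l=\frac{(\Psi\eta_l)'}{\Psi'}.\tag{3.1}$$

**Lemma 3.1.** *For all $d\ge2$ and $l\ge1$,*
$$0\le(-1)^l\vartheta_l(j)\le\tfrac32\quad(1\le j\le d),\qquad |\vartheta_l(j)|\le1.18\quad(j>d).$$

*Proof.* **Step 1: reduction for $j\le d$.** By continuity it suffices to treat real $1\le x<d$. Put
$$\gamma=\sqrt{d+1},\quad \xi=\frac{2x-d+1}{\gamma},\quad V(t)=\gamma^2\log\cosh\frac t\gamma,\quad \Phi(\xi)=\int_0^\infty e^{\xi t-V(t)}dt .$$
The substitution $\rho=e^{-2t/\gamma}$ gives $\Psi(d-1-x)=c\,\Phi(\xi)$ and $\Psi(x)=c\,\Phi(-\xi)$, with $c$ independent of $x$.

Let $\mathbb E$ refer to the log-concave density $e^{\xi t-V}/\Phi(\xi)$. Write
$$\mu=\mathbb Et,\qquad \mu_-=\mu(-\xi),\qquad p=1/\Phi(\xi),\qquad v(t)=\gamma\tanh(t/\gamma),\qquad w=\mathbb Ev .$$
In Steps 1 and 2, primes denote derivatives in $\xi$. Integration by parts gives $w=\xi+p$, so $w'=1-\mu p$.

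By (2.2), $(-1)^l\eta_l=H:=\mathbb E\rho^l$, which decreases in $\xi$. Thus $(-1)^l\vartheta_l=H+|H'|/\mu_-\ge0$. The quotient
$$(1-\rho^l)/v=\gamma^{-1}(1+\rho)(1+\rho+\dots+\rho^{l-1})$$
decreases in $t$. Its mean with respect to the weight $ve^{\xi t-V}$ is $(1-H)/w$, which therefore decreases in $\xi$. So $|H'|\le(1-H)w'/w$, and it remains to prove
$$w'/w\le\tfrac32\mu_-.\tag{3.2}$$

**Step 2: proof of (3.2).** Since $v/t$ decreases, the same argument gives $w'/w\le\mu'/\mu$. Proposition 2.2 gives $\mu'=\operatorname{Var}t\le\mu^2$. For $\xi\le0$ we have $\mu\le\mu_-$, and (3.2) follows.

Let $\xi\ge0$. Integration by parts with parameter $-\xi$, the bound $v\le t$, and Proposition 2.2 give
$$1=\mathbb E_{-\xi}[t(\xi+v)]\le\xi\mu_-+2\mu_-^2 .$$
Hence
$$1/\mu_-\le\tfrac12\big(\xi+\sqrt{\xi^2+8}\big)\qquad\text{for every }\xi\ge0.\tag{3.3}$$
Next,
$$\max_t(\xi t-V)=\gamma^2\sum_{k\ge1}\frac{(\xi/\gamma)^{2k}}{2k(2k-1)}\le\xi^2\log2 .$$
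So the density is at most $2^{\xi^2}p$. A density on $[0,\infty)$ bounded by $B$ has mean at least $1/(2B)$. Consequently
$$w'=1-\mu p\le1-2^{-1-\xi^2}.\tag{3.4}$$

Suppose $\xi\ge1$, and put $y=\xi^2$ and $\chi=\sqrt{1+8/y}$. Since $w\ge\xi$,
$$\frac{w'}{w\mu_-}\le\tfrac12(1-2^{-1-y})(1+\chi).$$
The right side equals $3/2$ at $y=1$ and is at most $3/2$ for $y\ge8/3$. In between we have $\chi\ge2$ and $2^{1+y}\ge1+4y\log2$, so its logarithmic derivative satisfies
$$\frac{\log2}{2^{1+y}-1}-\frac{\chi-1}{2y\chi}\le\frac1{4y}-\frac1{4y}=0 .$$
This proves (3.2) for $\xi\ge1$.

Suppose $0\le\xi\le1$. As $V$ increases with $d$, we have $w\ge w_*$, where $w_*$ is the function $w$ for $d=2$. This function is convex, because $w''=p(\mu^2-\mu')\ge0$. We have $\int_0^\infty\operatorname{sech}^3t\,dt=\pi/4$ and $\int_0^\infty t\operatorname{sech}^3t\,dt=\mathrm G-\frac12$, where $\mathrm G=0.9159\ldots$ is Catalan's constant. Therefore
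$$w_*(0)=\frac4{\sqrt3\,\pi}>0.73,\qquad w_*'(0)=1-\frac{16}{\pi^2}\Big(\mathrm G-\frac12\Big)>0.32 .$$
By convexity of the right side of (3.3), $1/\mu_-\le\sqrt2+(2-\sqrt2)\xi\le2w$. By (3.4), $w'\le3/4$. Again (3.2) holds.

**Step 3: $j>d$.** Primes now denote derivatives in $x$. By (3.3), $1/\mu_-\le\xi+2/\xi$, so
$$\frac{\Psi(j)}{|\Psi'(j)|}=\frac{\gamma}{2\mu_-}\le j-\frac{d-1}2+\frac{d+1}{d+3}\le\frac{31}{30}j .$$
Also $\omega(j)=\binom jd\ge j$. If $j-l<d$, then $\eta_l(j)=0$ and $|\eta_l'(j)|\le\Psi(0)/j\le1/(2j)$, which suffices.

If $j-l\ge d$, put
$$\Pi(x)=\binom{x-l}d\Big/\binom xd=\prod_{k=0}^{l-1}s_k,\qquad s_k=1-\frac d{x-k}.$$
At $x=j$ all $s_k$ lie in $(0,1)$, and $\prod_{i<k}s_i\le(j-k)/j$. Hence
$$0\le j\Pi'(j)=\sum_k\frac j{j-k}(1-s_k)\prod_{i\ne k}s_i\le\sum_k(1-s_k)\prod_{i>k}s_i=1-\Pi(j).$$
By (2.2), $\eta_l(j)=\Pi(j)$ and $j|\eta_l'(j)-\Pi'(j)|\le2\Psi(d)\le2(\log2-\frac58)<0.137$. Therefore
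$$-\tfrac{31}{30}(1.137)\le\vartheta_l(j)\le1+\tfrac{31}{30}(0.137),$$
and both bounds have modulus less than $1.18$. ∎

### 3.2. Factorization of the interior symbol

Let $\kappa\ge0$, $\zeta=e^{-\kappa}$ and $s=1-\zeta$. The function
$$m_\kappa(z)=\frac{\kappa^2-\log^2z}{(1-\zeta z)(1-\zeta/z)}$$
is analytic and zero-free off $(-\infty,0]$. It is positive and Lipschitz on the unit circle, and $m_0(e^{\mathrm i\theta})=m(\theta)$. Let $m_\kappa(z)=m_+(z)m_+(1/z)$ be its Wiener–Hopf factorization with $m_+(0)>0$. The Taylor coefficients of $m_+^{\pm1}$ are summable, and
$$m_+(0)^2=\exp\Big(\frac1\pi\int_0^\pi\log(\kappa^2+\theta^2)\,d\theta\Big)=(\pi^2+\kappa^2)\exp\Big(\frac{2\kappa}\pi\arctan\frac\pi\kappa-2\Big).\tag{3.5}$$
Put $F=m_+(0)/m_+$ and $\sigma_*=1-2/e$.

**Lemma 3.2.** *The value $F(1)$ decreases with $\kappa$. Moreover,*
$$F(z)=1+\sum_{k\ge1}(-1)^{k-1}\sigma_kz^k,\qquad F\Big(\frac1{1-X}\Big)=\sum_{k\ge0}t_kX^k,$$
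*where $\sigma_k\ge0$, $\sum\sigma_k\le\sigma_*$, and $t_0>t_1\ge t_2\ge\dots\ge0$.*

*Proof.* The function $\log m_+(z)=\log m_\kappa(z)-\log m_+(1/z)$ continues to $\mathbb C\setminus(-\infty,-1]$ with logarithmic growth. At $-e^t+\mathrm i0$ its imaginary part is $-\pi a(t)$, where
$$a(t)=\pi^{-1}\arg(\kappa^2+\pi^2-t^2+2\pi\mathrm it)\in(0,1).$$
Cauchy's formula gives
$$\log F(z)=\int_0^\infty\frac{z\,a(t)}{e^t+z}\,dt .$$
Since $a(t)$ decreases with $\kappa$, the value $F(1)$ decreases and $F(-1)$ increases. At $\kappa=0$ we have $F(-1)=(\pi/e)/(\pi/2)=2/e$.

For $\operatorname{Im}z>0$ we have $0<\operatorname{Im}\log F<\arg(1+z)$, so Proposition 2.3 applies. It gives $\sigma_k=\int\rho^{k-1}d\sigma$, $\sum\sigma_k=1-F(-1)$, and $t_k=\delta_{k0}+\int(1+\rho)^{-k-1}d\sigma$. ∎

The contraction factor will be $G(s)/m_+(0)^2$, where
$$A_k=3\int_0^1\frac{\rho(1+\sigma_*\rho)|\log\rho|}{(1-\rho)(1+\rho)^k}\,d\rho,\qquad G(s)=\frac{2+2s}{2-s}A_2+\sum_{k\ge1}A_{k+2}s^k .$$

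**Lemma 3.3.** *For every $\kappa\ge0$ we have $G(s)<m_+(0)^2$.*

*Proof.* Let
$$I_k=\int_0^1\frac{|\log\rho|}{(1+\rho)^k}\,d\rho,\qquad \tilde I_k=\int_0^1\frac{\rho|\log\rho|}{(1-\rho)(1+\rho)^k}\,d\rho .$$
Then $\tilde I_1=\pi^2/24$, $\ 2\tilde I_k=\tilde I_{k-1}+I_{k-1}-I_k$, and $A_k=3(1-\sigma_*)\tilde I_k+3\sigma_*\tilde I_{k-1}$. The numbers $I_1,\dots,I_5$ are
$$\tfrac{\pi^2}{12},\quad\log2,\quad\tfrac12(\log2+\tfrac12),\quad\tfrac13(\log2+\tfrac78),\quad\tfrac14(\log2+\tfrac76).$$
These formulas, together with summation under the integral, give
$$A_2<0.9226,\quad A_3<0.6192,\quad A_4<0.4294,\quad A_5<0.3078,\quad \sum_{k\ge1}A_k<5.45,\quad\sum_{k\ge3}A_k<3.11 .$$
The $A_k$ decrease, so $A_k<5.45/k$.

By (3.5), $m_+(0)^2$ increases with $\kappa$ and equals $7.178\ldots$ at $\kappa=2.1$. Since $G(s)\le G(1)<6.81$, the case $\kappa\ge2.1$ is settled.

At $\kappa=2.1$ we have $m_+(1)^2=(\kappa/s)^2=5.726\ldots$, so $F(1)^2>5/4$. For $\kappa\le2.1$, Lemma 3.2 thus gives
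$$m_+(0)^2\ge\frac54\,\frac{\log^2(1-s)}{s^2}=\frac52\sum_{k\ge0}\frac{1+\frac12+\dots+\frac1{k+1}}{k+2}\,s^k .$$
For $k\ge1$, the coefficient of $s^k$ in $G$ is $3\cdot2^{-k}A_2+A_{k+2}$. For $k\ge5$ this is below $6.06/(k+2)$, while the coefficient in the last series is at least $6.125/(k+2)$. Comparing the first five coefficients, with $A_6\le A_5$, we obtain
$$m_+(0)^2-G(s)\ge0.327-0.754s+0.387s^3+0.47s^4 .$$
This quartic is convex on $[0,1]$. At $s=0.58$ its value exceeds $0.018$ and its slope lies in $(0,0.004)$. Hence it is positive on $[0,1]$. ∎

### 3.3. Absence of nonnegative boundary modes

**Theorem 3.4.** *For every $d\ge2$, the operator $T$ has no spectrum in $(0,\infty)$, and $M$ is invertible.*

*Proof.* Let $(Sv)_j=v_{j+1}$ and $X=I-S$. Suppose that $Tu=\kappa^2u$ with $\kappa>0$ and $u\in\ell^2$, and put $u_0=0$. By (2.1) and (2.3), $W(\kappa^2+\theta^2)(qu)\in\ell^1$. The factorization of Section 3.2 then gives $u\in\ell^1$.

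**Step 1: reduction to a three-point equation.** Extend $u$ to a sequence $U$ on $\mathbb Z$ by the polynomial $p_U$ of degree at most $d$ that interpolates $u_0,\dots,u_d$. Then $g=X^{d+1}U$ is summable and vanishes at negative indices, and
$$U=p_U+(-1)^{d+1}\sum_{l\ge0}g_l\,\omega(\cdot-l-1).$$
By (3.1),
$$r[u]''(j)=(\mathcal CU)''(j)+e_j,\qquad e_j=2(-1)^j\Psi'(j)\sum_{l\ge0}g_l\vartheta_{l+1}(j).\tag{3.6}$$
This holds first for finitely supported $u$, and then for $u\in\ell^1$ by continuity.

Consider the class of sequences that are summable apart from a term $p(j)\mathbf 1_{j<0}$ with $\deg p\le d$. Their generating functions are absolutely convergent Fourier series plus a pole at $z=1$. Abel-summed convolution corresponds to multiplication of these functions. Let $a$ have an absolutely convergent Fourier series and be analytic near $1$. Subtracting its Taylor polynomial at $1$ shows that $a(S^{-1})$ preserves the class, and acts on $p$ through the expansion of $a(1/(1-X))$ in powers of $X$.

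We may therefore set $Y=m_+(S^{-1})U$ and factor the equation $\kappa^2U-(\mathcal CU)''=e$, which holds for $j\ge1$. Since $m_+(S)^{-1}$ involves only forward shifts, we obtain
$$(1-\zeta S)(1-\zeta S^{-1})Y=f:=m_+(S)^{-1}e\qquad(j\ge1).\tag{3.7}$$
The sequence $\tilde g=X^{d+1}Y=m_+(S^{-1})g$ vanishes at negative indices, so $Y$ agrees with its polynomial part for $j\le d$. By Lemma 3.2, the boundary condition $p_U(0)=0$ becomes
$$\sum_{k=0}^dt_k(X^kY)_0=0.\tag{3.8}$$

**Step 2: the right-hand side.** If $\tilde g=0$, then $u$ is a summable polynomial and hence zero. Otherwise normalize so that $\|\tilde g\|_1=m_+(0)^2$.

Insert $g=m_+(0)^{-1}F(S^{-1})\tilde g$ into (3.6). This replaces $\vartheta_l$ by $\vartheta_l+\sum_k(-1)^{k-1}\sigma_k\vartheta_{l+k}$. For $j\le d$, Lemma 3.1 shows that this is, up to sign, a difference of two numbers in $[0,\frac32]$. For $j>d$, its modulus is at most $1.18(1+\sigma_*)<\frac32$. Thus
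$$|e_j|\le3m_+(0)\int_0^1\frac{\rho^j|\log\rho|}{(1+\rho)^{d+1}}\,d\rho,\qquad |(X^kf)_j|\le3\int_0^1\frac{\rho^j(1+\sigma_*\rho)|\log\rho|}{(1+\rho)^{d+1-k}}\,d\rho.\tag{3.9}$$
In particular, $\sum_{j\ge1}|(X^kf)_j|\le A_{d+1-k}$.

Put $\phi=X^{d-2}f$ and $v_k=(X^k(S-\zeta)Y)_0$. By (3.7), $v_k=\sum_{j\ge1}\zeta^{j-1}(X^kf)_j$. In particular $v_{d-1}=\phi_1-s\sum_{j\ge2}\zeta^{j-2}\phi_j$. Hence
$$|v_k|\le A_{d+1-k},\qquad |v_{d-1}|\le A_3.\tag{3.10}$$

**Step 3: the particular solution.** The sequence $Z=X^{d-2}Y$ solves (3.7) with right side $\phi$. So for $j\ge0$,
$$Z_j=c\,\zeta^j+\sum_{i\ge1}\frac{\zeta^{|j-i|}}{1-\zeta^2}\phi_i,\qquad c=Z_0-\frac{\zeta\,v_{d-2}}{1-\zeta^2}.$$
The central second difference of $\zeta^{|k|}/(1-\zeta^2)$ equals $-2/(1+\zeta)$ at $k=0$ and $s\zeta^{|k|-1}/(1+\zeta)$ elsewhere. Its variation over $k\ge0$ is $(2+2s)/(2-s)$, and its variation over $\mathbb Z$ is twice that. For $i=1$, only $k\ge0$ enters $\tilde g=X^3Z$. By (3.9), $|\phi_1|+2\sum_{i\ge2}|\phi_i|\le A_2$. Consequently
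$$\|\tilde g\|_1\le\frac{2+2s}{2-s}A_2+s^2|c|.\tag{3.11}$$

**Step 4: the boundary condition.** Since $S-\zeta=s-X$, we have $(X^kY)_0=s^kY_0-\sum_{i<k}s^{k-1-i}v_i$. Then (3.8) gives
$$Y_0=\sum_{i<d}p_is^{-1-i}v_i,\qquad p_i=\frac{\sum_{k=i+1}^dt_ks^k}{\sum_{k=0}^dt_ks^k}\in[0,1].$$
Substituting this into $Z_0=(X^{d-2}Y)_0$ yields
$$s^2c=p_{d-1}v_{d-1}+\Big(p_{d-2}-\frac\zeta{1+\zeta}\Big)s\,v_{d-2}-\sum_{i<d-2}(1-p_i)s^{d-1-i}v_i .$$
As the $t_k$ are nonincreasing, $p_{d-1}\le s^2/(1+s+s^2)\le s/3$ and $p_{d-2}\le2/3$. By (3.10), $s^2|c|\le\sum_{k\ge1}A_{k+2}s^k$. Now (3.11) gives $m_+(0)^2\le G(s)$, contradicting Lemma 3.3.

**Step 5: the case $\kappa=0$.** Since $W(m)\ge I$ and $K$ is compact, it suffices to show that $M$ is injective. If $My=0$, then $y=-W(m)^{-1}Ky\in\ell^1$ by Lemma 2.6.

Put $u_j=\sum_ly_l(j-l)_+$, so that $g_k=(X^{d-1}y)_{k+1}$ for $k\ge0$. Define $e$, $f$ and $\tilde g$ as above, with $\kappa=0$. Applying $X^{d-1}$ to (3.6) gives
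$$(X^{d-1}My)_{k+1}=(m_+(S)\tilde g)_k+(X^{d-1}e)_{k+1}\qquad(k\ge0),$$
first for finitely supported $y$ and then by continuity. Hence $\tilde g_k=-(X^{d-1}f)_{k+1}$. If $\tilde g\ne0$, then (3.9) gives $m_+(0)^2\le A_2=G(0)$, again a contradiction. So $X^{d-1}y=0$, and $y=0$. ∎

## 4. Stability and convergence

### 4.1. Constant coefficients

Away from the boundary we use the model matrices $T_n^0=W_n(m)L_n$. They are similar to negative definite matrices through $W_n(m)^{1/2}$, which has bounded condition number. Let $\widehat T_n$ stand for either $T_n$ or $T_n^0$. Let $\Sigma$ stand for $\operatorname{sp}T$ or $[-\pi^2,0]$, respectively.

**Lemma 4.1.** *For large $n$, the matrices $L_n\widehat T_n^{-1}$ exist and are uniformly bounded. So are the resolvents $(\lambda-\widehat T_n)^{-1}$ on each compact subset of $\mathbb C\setminus\Sigma$. For each $\delta>0$ there are $c,C>0$ such that*
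$$\|\lambda(\lambda-\widehat T_n)^{-1}-\lambda(\lambda-L_n)^{-1}\|\le C|\lambda|^{1/4}\qquad(0<|\lambda|\le c,\ |\arg\lambda|\le\pi-\delta).\tag{4.1}$$
*This estimate, including the existence of the resolvent, also holds on the half-line.*

*Proof.* The first two assertions are clear for $T_n^0$. For $T_n$ they follow from Proposition 2.1, Theorem 3.4 and compactness.

For (4.1), drop the index $n$, write $\widehat T=\widehat ML$, and put $E=\lambda(\lambda-L)^{-1}$. Then $\|E\|\le C$ and $\|LE\|\le C|\lambda|$. The inequality $\|v\|_\infty^2\le2\|v\|^{3/2}\|Lv\|^{1/2}$ and duality give $\|E\|_{\ell^1\to\ell^2}\le C|\lambda|^{1/4}$.

The function $\tilde m=(m-1)/(2\cos\theta-2)$ is bounded, and $W(m)-I$ differs from $LW(\tilde m)$ only in the end rows. By Lemma 2.6, $\widehat M-I-LW(\tilde m)$ is therefore uniformly bounded from $\ell^2$ to $\ell^1$. So $B=E(\widehat M-I)\widehat M^{-1}$ has norm at most $C|\lambda|^{1/4}$. Finally, $\lambda-\widehat T=\widehat M(\lambda-L)(I-B)$, whence $\lambda(\lambda-\widehat T)^{-1}=(I-B)^{-1}(E-B)$. ∎

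For degrees $d_x,d_y\ge2$ with half-line operators $T^x,T^y$, define the set of *corner resonances*
$$\mathcal R=\{\tau>0:\ \lambda+\tau\lambda'=0\text{ for some nonzero }\lambda\in\operatorname{sp}T^x,\ \lambda'\in\operatorname{sp}T^y\}.$$
This set is finite. Indeed, by Lemma 4.1 each spectrum has only finitely many points in any sector $|\arg\lambda|\le\pi-\delta$. One of $\lambda,\lambda'$ lies in the closed right half-plane, so it has finitely many possible values. It is nonreal by Theorem 3.4. The other lies on the opposite ray, which again contains finitely many spectral points.

**Lemma 4.2.** *Let $\widehat T^x,\widehat T^y$ be two families as above, with sets $\Sigma^x,\Sigma^y$. Let $\tau>0$ satisfy $\Sigma^x\cap(-\tau\Sigma^y)=\{0\}$. When both orders are large,*
$$\|(L\otimes I)v\|+\|(I\otimes L)v\|\le C\|(\widehat T^x\otimes I+\tau I\otimes\widehat T^y)v\| .$$

*Proof.* By Lemma 4.1, near $0$ the sets $\Sigma^x$ and $-\tau\Sigma^y$ lie in narrow sectors around the negative and positive axes. Choose a bounded open set $\mathcal O$ with piecewise smooth boundary such that:

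- $\mathcal O$ contains $\Sigma^x\setminus\{0\}$;
- its closure meets $-\tau\Sigma^y$ only at $0$;
- it coincides with the left half-plane near $0$.

By Lemma 4.1, for large orders $\partial\mathcal O$ separates the eigenvalues of $\widehat T^x$ from those of $-\tau\widehat T^y$. So the Kronecker sum $A=\widehat T^x\otimes I+\tau I\otimes\widehat T^y$ is invertible, and Rosenblum's formula [16] gives
$$(\widehat T^x\otimes I)A^{-1}=\frac1{2\pi\mathrm i}\int_{\partial\mathcal O}\lambda(\lambda-\widehat T^x)^{-1}\otimes(\lambda+\tau\widehat T^y)^{-1}\,d\lambda .$$
The integrand is uniformly bounded outside a short segment $[-\mathrm ic,\mathrm ic]$. On the segment, (4.1) lets us replace both matrices by $L$, with an integrable error $O(|\lambda|^{-3/4})$. The resulting integral is unitarily diagonalizable. Its eigenvalues have the form
$$\int_{-\mathrm ic}^{\mathrm ic}\frac{\lambda\,d\lambda}{(\lambda+a)(\lambda-b)}=\frac{2\mathrm i}{a+b}\Big(a\arctan\frac ca-b\arctan\frac cb\Big),\qquad a,b>0,$$
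and so have modulus at most $\pi$.

Thus $\|(\widehat T^x\otimes I)v\|\le C\|Av\|$. Subtraction gives the same bound for $I\otimes\widehat T^y$. It remains to apply the bound on $L_n\widehat T_n^{-1}$. ∎

### 4.2. Elliptic equations with variable coefficients

Consider a sequence of uniform grids on $\Omega$ with $h_x,h_y\to0$ and $h_x/h_y\to\varrho\in(0,\infty)$. Let $\mathcal L_hv$ be $\mathcal L$ applied to the tensor product BRI of $v$, evaluated at the interior nodes. Its restriction to grid functions with zero boundary values is the matrix $Q$ of [15].

Let $\|\cdot\|_h$ be the discrete $L^2$ norm and $\Delta_h$ the five-point Dirichlet Laplacian. Put $\|v\|_{k,h}=\|(-\Delta_h)^{k/2}v\|_h$. For $k=1,2$, this norm is uniformly equivalent to the $H^k$ norm of the sine interpolant of $v$. In particular, $\|v\|_\infty\le C\|v\|_{2,h}$.

**Theorem 4.3.** *Fix $d_x,d_y\ge2$, and let $\mathcal L$ in (1.1) be injective on $H^2(\Omega)\cap H_0^1(\Omega)$. The estimate*
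$$\|v\|_{2,h}\le C\|Qv\|_h\tag{4.2}$$
*holds with one constant $C$ on all sufficiently fine grids of the sequence if and only if*
$$\varrho^2a_3/a_1\notin\mathcal R\quad\text{at each of the four corners of }\Omega.\tag{4.3}$$
*Thus at most finitely many ratios $\varrho$ are excluded. For an injective Dirichlet operator $a_1u''+a_4u'+a_6u$ on an interval, with smooth coefficients and real nonvanishing $a_1$, (4.2) holds on all sufficiently fine grids for every fixed $d\ge2$.*

*Proof.* Assume (4.3). We first show that on fine grids
$$\|v\|_{2,h}\le C(\|Qv\|_h+\|v\|_{1,h}).\tag{4.4}$$
In one variable, $|v_j|\le\min(j,n-j)^{1/2}\|Xv\|$ and $\|\mathcal D_1v\|\le\frac\pi2\|Xv\|$. So (2.1) and (2.3) give $\|D_nv\|\le C\|Xv\|$. The lower-order terms of $Qv$ are therefore $O(\|v\|_{1,h})$.

Fix $z\in\overline\Omega$, and let $Q_z$ be the principal part of $Q$ with coefficients frozen at $z$. If $z$ is not on a vertical side, replace $T_n$ by $T_n^0$ in the $x$ direction. If $z$ is not on a horizontal side, do the same in the $y$ direction. The hypothesis of Lemma 4.2 holds with $\tau=\varrho^2a_3(z)/a_1(z)$: at corners by (4.3), on edges by Theorem 3.4, and trivially in the interior. The estimate of that lemma persists under small changes of $\tau$. Hence $\|v\|_{2,h}\le C_z\|Q_zv\|_h$ on fine grids.

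Let $\chi$ be a smooth cutoff supported near $z$. Its commutator with $W_n(m)$ tends to zero in norm, since $m$ has summable Fourier coefficients. The matrices $K_n$ are uniformly approximable by matrices supported in a fixed corner block. So their commutators with $\chi$ also tend to zero, and $\|\chi K_n\|\to0$ if $\chi$ vanishes near the corresponding side. It follows that
$$\|\chi v\|_{2,h}\le C_z\|Q_z(\chi v)\|_h\le C_z\big(\|\chi Qv\|_h+C\delta\|\chi v\|_{2,h}+o(1)\|v\|_{2,h}+C_\chi\|v\|_{1,h}\big),$$
where $\delta$ bounds $|a_i-a_i(z)|$, $i=1,3$, on the support of $\chi$. Choose the neighborhood of $z$ so small that $C_zC\delta\le\frac12$. Summing over a finite partition of unity gives (4.4).

If (4.2) failed, some subsequence would have $\|v_h\|_{2,h}=1$ and $\|Qv_h\|_h\to0$. After a further extraction, the sine interpolants converge weakly in $H^2$ and strongly in $H^1$ to some $v\in H^2\cap H_0^1$. By (4.4), $v\ne0$.

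For $\varphi\in C_c^\infty(\Omega)$, in either direction and in the norm $\|\cdot\|_h$,
$$M_n^\top\varphi-\varphi\to0,\qquad h^{-1}D_n^\top\varphi+\partial\varphi\to0 .$$
The first limit follows from Lemma 2.6 and $m(0)=1$, and the second from (2.1) and (2.3). Testing $Qv_h$ against such functions gives $\mathcal Lv=0$, a contradiction. On an interval the same proof applies, with Lemma 4.1 in place of Lemma 4.2.

Conversely, suppose that (4.3) fails at a corner. The corresponding $\lambda,\lambda'$ are nonreal, so they have eigenvectors $\varphi,\varphi'$. Place the truncation $v$ of $\varphi\otimes\varphi'$ at that corner. Since $T_n\to T$ strongly, $h_x^2Qv\to0$ in $\ell^2$. On the other hand,
$$h_x^2\Delta_hv\to(L\otimes I+\varrho^2I\otimes L)(\varphi\otimes\varphi')\ne0 .$$
So (4.2) fails. ∎

**Corollary 4.4.** *Assume the hypotheses of Theorem 4.3 and (4.3). Let $\mathcal Lu=f$ with $u\in C^{\bar d+3}(\overline\Omega)$, where $\bar d=\max(d_x,d_y)$. On sufficiently fine grids the collocation solution $u_h$ with exact boundary values exists, is unique, and satisfies*
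$$\|u-u_h\|_\infty+\|u-u_h\|_{2,h}\le C\|(\mathcal L_h-\mathcal L)u\|_h\le C\big(h_x^{d_x-1/2}+h_y^{d_y-1/2}\big)\|u\|_{C^{\bar d+3}}.\tag{4.5}$$

*Proof.* The first inequality follows from (4.2). For the second, work in one scaled variable, so that $u^{(k)}=O(h^k)$. Then
$$u-r_n[u]=\frac{\sin\pi x}{\pi q_n(x)}\mathcal E(x),\qquad \mathcal E(x)=2^{-d}\sum_{k=0}^{n-d}(-1)^k\big(X^du[\cdot,x]\big)_k .$$
Pairing consecutive terms, as in [2, 6], gives $\mathcal E=O(h^{d+1})$ and $\mathcal E'=O(h^{d+2})$.

At node $j$, the first two derivatives of $u-r_n[u]$ are $\pm\mathcal E/q_n$ and $\pm2(\mathcal E'-\alpha_n\mathcal E)/q_n$. In the original variable these are $O(h^d)$ and $O(h^d+h^{d-1}|\alpha_n(j)|)$. By (2.3), their discrete $L^2$ norms are $O(h^{d-1/2})$. ∎

### 4.3. The *B-brm-c* method

Let $B_k$ be the Bernoulli polynomials and $b_k=B_k(0)/k!$. Recall that $|B_k(t)|/k!\le4(2\pi)^{-k}$ on $[0,1]$ and that $b_{2k}\sim2(-1)^{k+1}(2\pi)^{-2k}$. A function $v$ whose derivatives have a common bound equals $\sum_kc_k(v)B_k/k!$, where $c_k(v)=\int_0^1v^{(k)}dt$.

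The method of [15] seeks $u_{N,h}=\sum_{k=0}^Nc_kB_k(t)/k!$ with grid functions $c_k$. In this scaling its integration matrix is
$$(Pc)_k=c_{k-1}\quad(k\ge1),\qquad (Pc)_0=-\sum_{k=1}^Nb_kc_{k-1}.$$
At boundary nodes, $c_k=c_k(u)$. At interior nodes,
$$(\beta_1+\beta_2P+P^2\mathcal L_h)c=c(\mathcal F)\quad\text{if }\beta_1\ne0,\qquad (I+P\mathcal L_h)c=c(\mathcal F)\quad\text{if }\beta_1=0.\tag{4.6}$$
Here $\mathcal F$ is the right side, including the initial data, obtained by integrating (1.1) twice or once in time.

**Theorem 4.5.** *Fix $d_x,d_y\ge2$ and assume (4.3). Suppose that $\mathcal L+\beta_1z^2+\beta_2z$ is injective on $H^2\cap H_0^1$ whenever $|z|=2\pi$. Then there are $N_0,h_0>0$ such that (4.6) is uniquely solvable for all even $N\ge N_0$ and all grids of the sequence with $h_x\le h_0$. If also $\sup_{k,t}\|\partial_t^ku(t)\|_{C^{\bar d+3}}<\infty$, then*
$$\max_{0\le t\le1}\|u(t)-u_{N,h}(t)\|_\infty\le C\big((2\pi)^{-N}+h_x^{d_x-1/2}+h_y^{d_y-1/2}\big),$$
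*where the norm is taken over the nodes and $C$ is independent of $N$ and the grid.*

*Proof.* By Theorem 4.3 and compactness, $Q+\beta_1z^2+\beta_2z$ satisfies (4.2) uniformly on some annulus $r_1\le|z|\le r_2$ with $r_1<2\pi<r_2$.

Give $\mathbb C^{N+1}$ the norm $|c|=\sum(2\pi)^{-k}|c_k|$, and let $p_N(z)=\sum_{k\le N}b_kz^k$. As $N\to\infty$ through even values, we have uniformly
$$p_N(z)\to\frac z{e^z-1}\quad(|z|\le r_1),\qquad \frac{p_N(z)}{b_Nz^N}\to\frac1{1+4\pi^2/z^2}\quad(|z|\ge r_2).\tag{4.7}$$
The equation $(I-zP)c=y$ is equivalent to
$$c_k-zc_{k-1}=y_k\quad(k\ge1),\qquad \sum b_kc_k=\sum b_ky_k .$$
Solve the recurrence from $\tilde c_0=0$ if $|z|\le r_1$, and from $\tilde c_N=0$ if $|z|\ge r_2$. Then $|\tilde c|\le C|y|$, and $c_k=\tilde c_k+az^k$ with $|a\,p_N(z)|\le C|y|$. By (4.7), $(I-zP)^{-1}$ exists and is uniformly bounded for these $z$ and large even $N$. So the nonzero eigenvalues of $P$ lie in $\mathcal A=\{1/r_2<|w|<1/r_1\}$.

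The range of $P$ is $\{\sum b_kc_k=0\}$, and its kernel is spanned by the last unit vector $\mathbf e_N$. Since $b_N\ne0$, the eigenvalue $0$ is simple. Its spectral projection $\Pi_0c=b_N^{-1}(\sum b_kc_k)\mathbf e_N$ is uniformly bounded.

Let $H(w)$ be $\beta_1+\beta_2w+w^2Q$ or $1+wQ$, according to the case in (4.6). It is invertible on $\overline{\mathcal A}$, and $H(0)$ is a nonzero scalar. Hence the matrix $\mathbf H$ of (4.6) is invertible, with
$$\mathbf H^{-1}=H(0)^{-1}\Pi_0+\frac1{2\pi\mathrm i}\int_{\partial\mathcal A}(w-P)^{-1}\otimes H(w)^{-1}\,dw .$$
The integral is uniformly bounded from the norm $\sum(2\pi)^{-k}\|c_k\|_h$ to the norm $\sum(2\pi)^{-k}\|c_k\|_\infty$.

If the derivatives of $v$ have a common bound, then $c(\int_0^tv)-Pc(v)$ has a single nonzero component, namely $-\sum_{k>N}b_kc_{k-1}(v)=O((2\pi)^{-N})$. Therefore
$$\mathbf H\,(c(u)-c)=P^i(\mathcal L_h-\mathcal L)c(u)+y,\qquad \sum(2\pi)^{-k}\|y_k\|_\infty\le C(2\pi)^{-N},$$
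with $i=2$ or $i=1$. Apply $\mathbf H^{-1}$, using $\Pi_0P=0$ and the second inequality of (4.5). Adding the tail of the Bernoulli series of $u$, which is $O((2\pi)^{-N})$, completes the proof. ∎

## 5. Instability of the method of lines

Theorem 3.4 cannot be extended from the positive axis to the right half-plane.

**Theorem 5.1.** *There is $d_0$ such that, for every $d\ge d_0$, the operator $T$ has an eigenvalue $\lambda_d$ with positive real part, and $\lambda_d=\log^2d+O(\log d)$. For each such $d$, the matrices $T_n$ have eigenvalues converging to $\lambda_d$.*

*Consequently, let $\mathcal L=-\Delta$ and fix $d_x,d_y\ge d_0$. On sufficiently fine grids, $v'+Qv=0$ and $v''+Qv=0$ have solutions growing at least like $e^{ct/h_x^2}$ and $e^{ct/h_x}$, respectively, with $c>0$.*

*Proof.* **Step 1: a limit operator.** Let $\psi=\Gamma'/\Gamma$ and $\ell=\log d$. Constants in this step are independent of $d$. By (2.2),
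$$q(x)=\frac{d!\,\Psi(d-1-x)}{\Gamma(x+1)\Gamma(d-x)}\qquad(-1<x<d).$$
In the notation of Lemma 3.1, this gives $\alpha(x)=\psi(d-x)-\psi(x+1)+2\mu(\xi)/\gamma$.

For $j\le(d-1)/2$ we have $\mu\le\mu(0)\le C$ and $\mu'\le\mu^2$. For larger $j$ we have $q(j)\ge\frac12$. Moreover $q'$ and $q''$ are bounded, since $q$ is an average of translates of $\mathcal C[\mathbf 1_{j\ge0}]$. Hence
$$|\alpha'(j)|\le C,\qquad |\alpha(j)|\le(\ell-\log j)_++C,\qquad \alpha(j)=\ell-\psi(j+1)+o(1)\ \text{ for fixed }j .$$
By (2.1),
$$\frac{\ell^2-qTq^{-1}}{2\ell}=\Lambda_d+\mathcal B_d,\qquad \Lambda_d=\frac{\ell^2-\alpha^2}{2\ell},\qquad \mathcal B_d=\frac\alpha\ell\mathcal D_1+\frac{\alpha'-\mathcal D_2}{2\ell}.$$
The operators $\mathcal B_d$ are uniformly bounded and converge strongly to $\mathcal D_1$. The diagonal $\Lambda_d$ converges entrywise to $\Lambda=\operatorname{diag}\psi(j+1)$, and $\Lambda_d(j)\ge\frac12\min(\log j,\ell)-C$. So for a large constant $C_0$, the operators $(\Lambda_d+C_0)^{-1}$ converge in norm to the compact operator $(\Lambda+C_0)^{-1}$. It follows that
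$$(\Lambda_d+\mathcal B_d-w)(\Lambda_d+C_0)^{-1}\to(\Lambda+\mathcal D_1-w)(\Lambda+C_0)^{-1}\tag{5.1}$$
in norm, locally uniformly in $w$.

The limit is the identity plus a compact operator. It is invertible for large negative $w$, because $\mathcal D_1$ is skew-adjoint. So the points where it is not invertible are isolated. If $w_0$ is one of them, the maximum principle for the inverses on small circles shows that the left side of (5.1) is noninvertible at some $w_d\to w_0$. Then $\lambda_d=\ell^2-2\ell w_d$ is an eigenvalue of $T$ for large $d$.

**Step 2: existence of $w_0$.** Analytic continuation of Proposition 2.4 gives, for $|\arg z|<\pi$,
$$\nu(z)=e^z-\int_0^\infty\frac{e^{-t}\,dt}{t\,(\pi^2+(\log t-\log z)^2)} .$$
The integral is asymptotic to $1/\log|z|$ as $z\to\infty$ in $|\arg z|\le3\pi/4$. Thus
$$\nu(2\pi\mathrm ik-\log\log k+\eta)\log k\to e^\eta-1\qquad(k\to\infty)$$
locally uniformly in $\eta$. By Hurwitz's theorem, $\nu$ has a zero $z_0$ with $|\arg z_0|<\pi$.

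Now consider, for $y\ge0$,
$$k(x,y)=\frac1{\Gamma(x+1)\Gamma(y-x+1)}=\frac1{2\pi\Gamma(y+1)}\int_{-\pi}^\pi(1+e^{\mathrm i\theta})^ye^{-\mathrm ix\theta}d\theta,$$
and set $p_j=\int_0^\infty z_0^yk(j,y)\,dy$. This integral converges in $\ell^2(\mathbb Z)$, because $\|k(\cdot,y)\|\le2^y/\Gamma(y+1)$. We have $p_j=0$ for $j<0$ and $p_j=z_0^j\nu^{(j)}(z_0)/j!$ for $j\ge0$. So $p$ is nonzero and supported in $j\ge1$.

Since $k(\cdot,y)$ is band-limited, sinc differentiation is exact for it. Also $\partial_xk+\psi(x+1)k=-\partial_yk$, and $k(j,0)=0$ for $j\ge1$. Integration by parts gives $(\mathcal D_1+\Lambda)p=(\log z_0)p$. So we may take $w_0=\log z_0$.

**Step 3: finite grids.** By Lemma 4.1, the resolvents of $T_n$ are uniformly bounded on any small circle around $\lambda_d$, for large $n$. Suppose that infinitely many $T_n$ had no eigenvalue inside. The bound would then hold at the center, and strong convergence would make $T-\lambda_d$ injective, which is false.

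Thus $-Q$, a Kronecker sum, has an eigenvalue with real part at least $c\,h_x^{-2}$. Its eigenvector gives the stated solutions. ∎

**Remark 5.2.** Theorems 4.5 and 5.1 can apply to the same matrix $Q$. They are compatible because the Bernoulli scheme uses the resolvent of $Q$ only on a fixed bounded set, whereas the unstable eigenvalues above have size $h^{-2}$.

**Remark 5.3.** For $d\ge d_0$, the three-dimensional Laplacian fails (4.2) for a whole interval of mesh ratios. Take $h_x=h_y$ and $h_z^2/h_x^2\to\tau$ with $0<\tau\le\pi^2/(2\operatorname{Re}\lambda_d)$. Form the tensor product of eigenvectors of $T$ for $\lambda_d$ and $\overline{\lambda_d}$ with approximate eigenvectors for $-2\tau\operatorname{Re}\lambda_d\in[-\pi^2,0)$. The last paragraph of the proof of Theorem 4.3 then applies.

## 6. Conclusions

For every fixed $d\ge2$, Floater–Hormann collocation is stable on fine uniform grids for uniquely solvable two-point Dirichlet problems with smooth coefficients. The same holds for the elliptic operators in (1.1) on rectangles, apart from finitely many mesh ratios. Under the hypotheses of Theorem 4.5, this turns the truncation estimate of [15] into a solvability and convergence theorem for all such degrees. The method of lines for the heat and wave equations fails once the degrees are large.

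Several questions remain open. We have not determined whether $\mathcal R$ is ever nonempty, so a prescribed ratio such as $h_x=h_y$ is not certified for a given degree. The thresholds $h_0$ and $d_0$ are not explicit, and the stability constant depends on $d$. The rate $d-\frac12$ comes from the discrete $H^2$ norm, and we do not claim that it is optimal in the maximum norm. Mixed derivatives are not treated.
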